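# Hidden convexity in model predictive control of river cascades at low Froude number

Claude

*Autonomous unpublished manuscript*

## Abstract

Model predictive control of a river leads to a non-convex program, because friction and inertia enter through nonlinear equality constraints. We consider dammed prismatic reaches in series, with flow in one direction, a steady initial state, and two-sided bounds on all releases and all water levels. The dynamics are the Saint-Venant equations, discretized fully implicitly on a staggered grid. For a given time step and operating range, and a sufficiently small Froude number, we prove that the set of feasible controls is *convex* in the exponentials of the cumulative releases. Neither the Froude threshold nor the exponent depends on the horizon, the spatial grid or the number of dams. Consequently, every Karush-Kuhn-Tucker point is globally optimal for the peak level error and for a class of storage-weighted tracking costs, whichever bounds are active. For rectangular channels without inertia, we give the exponent and an equivalent convex program explicitly.

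## 1 Introduction

The operator of a chain of dams schedules releases so that the water stays between a flood level and a navigation level. Model predictive control (MPC) does this by repeatedly solving an optimization problem constrained by the Saint-Venant equations. The problem is non-convex. When a local solver fails to keep the river within its limits, the operator therefore cannot tell whether a better schedule exists.

Convexity is usually obtained by linearizing or otherwise approximating the hydraulics [4, 7]. The continuation method of [2] keeps the nonlinear model but excludes bounds on interior levels. Baayen and Postek [1] showed that, for regular MPC problems without state constraints, a Karush-Kuhn-Tucker (KKT) point is globally optimal if no control bound is active. Otherwise their guarantee covers only the part of the feasible set that lies in a tangent cone. They note that convexity of the transformed feasible set would remove this restriction, but do not establish it for a river. The boundary criterion of [3] is proved sufficient there for two degrees of freedom.

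Here we find a transformation under which the feasible set of a friction-dominated cascade is convex. The release $u^t$ of each dam is replaced by
$$z^t=\exp\big(\kappa\,\Delta t\,(u^1+\dots+u^t)\big).$$

The closest earlier work is that of Schmitt and Lygeros [11]. Building on [9], they prove that a relaxation for freeway traffic is exact, because its dynamics are concave and monotone in cumulative flows. We borrow the cumulative variables and the relaxation argument from them. Neither of their two hypotheses holds for a river: the friction law is not concave, and inertia destroys the monotonicity of a single time step. Exponential substitutions are familiar from the Cole-Hopf transformation [6], from the convexification of monotone programs [8], and from mean-payoff games [10]. Our task is to show that one exponent serves for all horizons and grids, also in the presence of inertia.

We make three contributions, under the conditions of Section 2.

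(a) For optimal control, we prove that at small Froude number the state-constrained problem has a convex feasible set in the variables $z$, with inertia and friction both retained.

(b) For optimization, we deduce global optimality of KKT points for two types of objective. For rectangular channels we also bound the suboptimality for a least-squares objective and, without inertia, decide feasibility to any accuracy in polynomially many ellipsoid steps.

(c) For the analysis of the implicit scheme at small Froude number, we prove a maximum principle for cumulative discharges. We also bound their second derivative by a variance, uniformly in the grid and the horizon.

Section 2 defines the problems, Section 3 states and proves the results, and Section 4 evaluates the explicit constants for the channel of [1].

## 2 Regular cascade problems

A reach consists of cells $1,\dots,m$ of length $\Delta x$, with $m\ge2$. Cell $i$ lies between faces $i-1$ and $i$. The faces $0$ and $m$ are the *ends*, and the others are *interior*. At time $t\in\{0,\dots,T\}$, cell $i$ has wetted area $A_i^t$ and level $H_i^t=b_i+h(A_i^t)$, and face $i$ carries the discharge $Q_i^t$. Here $b_i$ is the bed level and $h$ gives the depth. We omit the superscript $t$ where possible. For $t\ge1$ the dynamics are
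$$\frac{A_i-A_i^{t-1}}{\Delta t}+\frac{Q_i-Q_{i-1}}{\Delta x}=0\qquad(1\le i\le m),\tag{1}$$
$$\frac{H_{i+1}-H_i}{\Delta x}+\frac{Q_i^2}{G_i(A_i)}+\frac{\sigma}{A_i}\left[\frac{Q_i-Q_i^{t-1}}{\Delta t}+\frac1{\Delta x}\Big(\frac{Q_i^2}{A_{i+1}}-\frac{Q_{i-1}^2}{A_i}\Big)\right]=0\qquad(1\le i<m).\tag{2}$$
The function $G_i$ is the squared conveyance, given for instance by the law of Chézy or Manning. In physical units $\sigma=1/g$. In units where the typical depth, area and discharge equal one, $\sigma$ is the squared Froude number. The case $\sigma=0$ is the diffusive wave model.

A cascade consists of finitely many reaches $k=1,2,\dots$, each with its own geometry and grid. Reach $k$ ends at a dam with release $u_k^t$, and receives a known inflow $w_k^t$ at its head:
$$Q_m^{k,t}=u_k^t,\qquad Q_0^{k,t}=u_{k-1}^t+w_k^t,\qquad u_0^t=0.\tag{3}$$
For all reaches, cells and times $t\ge 1$ we impose
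$$\underline u_k^t\le u_k^t\le\overline u_k^t,\qquad \underline H_k^t\le H_i^{k,t}\le\overline H_k^t,\qquad \psi_k\big(A_m^{k,t},A_1^{k+1,t},u_k^t\big)\le0.\tag{4}$$
At the last dam, $\psi_k$ has no second argument.

Fix compact intervals $I_A,I_Q\subset(0,\infty)$, the range of validity of the model, and a number $\Lambda\ge1$. A *trajectory* is a solution of (1)–(2), from the given initial state, whose areas lie in $I_A$ and whose discharges lie in $I_Q$. A trajectory and its releases are *feasible* if (3)–(4) hold.

**Definition 2.1.** The cascade is *regular* if it satisfies the *range conditions*

1. every value of $Q_0$ and $Q_m$ permitted by the release bounds lies in $\operatorname{int}I_Q$,
2. every level permitted in a reach corresponds, in each of its cells, to an area in $\operatorname{int}I_A$,

the *initial condition*

3. each reach starts from a steady solution of (1)–(2), with areas in $I_A$ and uniform discharge $Q^0\in\operatorname{int}I_Q$,

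the *smoothness conditions*

4. near $I_A$, the function $h$ is $C^3$, and each $G_i$ is $C^2$ and nondecreasing,
5. on $I_A$, the quantities $m\Delta x$, $\Delta t$, $h'$ and $G_i$ lie in $[1/\Lambda,\Lambda]$, while $|h''|$, $|h'''|$, $|G_i'|$, $|G_i''|$ and $|b_{i+1}-b_i|/\Delta x$ are at most $\Lambda$,

and the *capacity condition*

6. each $\psi_k$ is $C^1$, convex, nonincreasing in the upstream area, and nondecreasing in its other arguments.

Conditions 1 and 2 exclude flow reversal at the dams and dry cells.

Condition 3 is compatible with receding horizons. A state reached within the bounds from a steady state is covered by starting the horizon earlier and fixing the past releases. Our constants will not depend on $T$.

Conditions 4 and 5 allow arbitrarily fine spatial grids, but not arbitrarily short time steps.

Condition 6 allows head-dependent gate capacities, such as $u^2\le \mathrm{const}\cdot(H_{\rm up}-H_{\rm down})$ between rectangular reaches. One may also take $\psi_k=-1$.

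**Example 2.1.** The feasible releases need not form a convex set. Take $\sigma=0$, $m=2$, $T=\Delta x=\Delta t=1$, $H_i=A_i$ and $G_1(A)=A^3/8$. Start from $A^0=(2,1)$ and $Q^0=1$, require $1\le H_i\le10$, and let a dam upstream control the inflow. The pairs $(Q_0,Q_2)=(1,1)$ and $(34,27)$ are feasible, with $Q_1=1$ and $Q_1=27$. No pair with $Q_0\le17.5$ and $Q_2=14$ is feasible. Indeed, $A_2\ge1$ forces $Q_1\ge14$, so $A_1\le5.5$ and $Q_1^2=A_1^3(A_1-A_2)/8<94$, a contradiction.

**Example 2.2.** The series structure matters. Put two copies of this reach in parallel, with total inflow $35$ and total release $28$. Assigning the two pairs above to the two copies, in either order, is feasible. Any path between these assignments has a point where both releases equal $14$. There one inflow is at most $17.5$. The feasible set is thus disconnected, and no change of coordinates makes it convex.

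## 3 Hidden convexity

### 3.1 The transformation and the main results

Let $N_i^t=\Delta t\sum_{\tau=1}^tQ_i^\tau$ be the volume that has passed face $i$, and put $N_i^{-1}=-\Delta t\,Q^0$. Then (1) is solved identically by
$$A_i^t=A_i^0+\frac{N_{i-1}^t-N_i^t}{\Delta x},\qquad Q_i^t=\frac{N_i^t-N_i^{t-1}}{\Delta t}.\tag{5}$$
For $\kappa>0$, set $Z=e^{\kappa N}$ componentwise. The values $z_k^t=Z_m^{k,t}$ at the dams are smooth global coordinates for the releases. Let $\mathcal F_\kappa$ be the set of feasible releases in these coordinates.

**Theorem 3.1.** *There are $\sigma_0,\kappa_0>0$, depending only on $I_A$, $I_Q$ and $\Lambda$, such that $\mathcal F_\kappa$ is convex for every regular cascade with $0\le\sigma\le\sigma_0$ and every $\kappa\ge\kappa_0$.*

Without inertia the convex set can be written down.

**Theorem 3.2.** *Consider a regular cascade with $\sigma=0$ and rectangular reaches, $h(A)=A/B$. Let $\kappa>0$ satisfy*
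$$\kappa\ \ge\ \kappa_*:=\max\ \frac{B\,Q^2\,G_i''(A)}{G_i(A)^2},$$
*where the maximum is over all reaches, all $i$, $A\in I_A$ and $Q\in I_Q$. Let $\mathcal C$ be the set of all $Z$ that satisfy (3), (4), $Q_i^t\in I_Q$, and (2) with "$\le$" in place of "$=$". Then $\mathcal C$ is convex, and its projection onto the coordinates $z$ is exactly $\mathcal F_\kappa$.*

In the first three corollaries we assume the hypotheses of either theorem. KKT points are those of the original program, in the original variables and with the equality constraints (1)–(2). Let $r_k^t$ be target levels.

**Corollary 1.** *The peak error $\max_{k,i,t}|H_i^{k,t}-r_k^t|$ is quasiconvex on $\mathcal F_\kappa$. If $\gamma$ is minimized over feasible trajectories subject to $-\gamma\le H_i^{k,t}-r_k^t\le\gamma$, then every KKT point is a global minimum.*

Let $V_i^{k,t}$ be the volume stored in the whole cascade upstream of face $i$ of reach $k$.

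**Corollary 2.** *Let $f_k^t$ be nondecreasing and $g_k^t$ nonincreasing, both convex and $C^1$. Then*
$$J=\sum_{k,t}\Big[e^{-\kappa V_0^{k,t}}f_k^t(A_1^{k,t})+e^{-\kappa V_m^{k,t}}g_k^t(A_m^{k,t})\Big]$$
*is convex on $\mathcal F_\kappa$, and every KKT point for $J$ is a global minimum.*

We shall see that the surface falls along each reach. The largest overshoot in a reach is therefore $(H_1-r)_+$, and the largest undershoot is $(r-H_m)_+$. Collect these numbers, for all $k$ and $t$, in a vector $e$. For rectangular reaches, Corollary 2 covers a storage-weighted sum of their squares. The unweighted sum has an approximate guarantee in terms of $W$, the largest total volume between the lower and upper level bounds at any one time.

**Corollary 3.** *For rectangular reaches, every KKT point for the objective $\|e\|_2^2$ satisfies $\|e\|_2\le\cosh(\kappa W)\,\min\|e\|_2$.*

**Corollary 4.** *In the setting of Theorem 3.2, let $n$ be $T$ times the total number of cells. For small $\varepsilon>0$, the ellipsoid method in exact arithmetic needs $O\big(n^2(T+\log(n/\varepsilon))\big)$ steps to certify infeasibility, or to find releases whose exact trajectory violates (4) by at most $\varepsilon$. The implied constant depends only on $I_A$, $I_Q$, $\Lambda$, $\kappa$ and a Lipschitz bound for the $\psi_k$.*

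The mechanism behind Theorem 3.1 is as follows. A perturbation of $N$ inside a reach is a weighted *average* of its earlier and present perturbations at the ends. The second derivative of $N$ is bounded by a constant times the *variance* under the same weights. The exponential substitution subtracts $\kappa$ times this variance, and so makes each interior $Z_i^t$ concave in $z$. Concavity is what an upper bound at the head of the reach and a lower bound at the dam require. Since the surface falls, these two bounds imply all the others.

### 3.2 A maximum principle with inertia

Fix one reach. The letters $c$ and $C$ denote positive constants that depend only on $I_A$, $I_Q$ and $\Lambda$, and $\sigma$ is taken small in terms of these. For $v\in\mathbb R^{m+1}$ put
$$\nabla v_i=\frac{v_i-v_{i-1}}{\Delta x},\qquad\|v\|=\max|v_i|+\max|\nabla v_i|,\qquad d_i=\frac{\min(i,m-i)}m .$$
If $v$ vanishes at the ends, then $|v_i|\le Cd_i\|v\|$.

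Write $D=(A_{i+1}-A_i)/\Delta x$ and $S=Q_i^2/G_i(A_i)$. By (1), the left side of (2) equals
$$E=\frac{H_{i+1}-H_i}{\Delta x}+S+\sigma(\rho-\zeta D),\tag{6}$$
where
$$\zeta=\frac{Q_i^2}{A_i^2A_{i+1}},\qquad\rho=\frac{Q_i-Q_i^{t-1}}{A_i\Delta t}-\frac{(Q_i+Q_{i-1})(A_i-A_i^{t-1})}{A_i^2\Delta t}.$$
Thus $E=pD+F$, where $p=\int_0^1h'(A_i+\lambda(A_{i+1}-A_i))\,d\lambda-\sigma\zeta\ge c$. Both $p$ and $F$ are functions of areas and discharges whose derivatives up to order two are bounded by $C$. On a trajectory $E=0$, so $|D|\le C$. Since $S\ge c$, equation (6) then gives
$$H_1>H_2>\dots>H_m.\tag{7}$$

The bound on $D$ also holds on the segment between two trajectories. At a point of such a segment, differentiate $E$ in a direction $y=\delta N$, so that $\delta A_i=-\nabla y_i$. The result is
$$-\frac{\hat\alpha\,\nabla y_{i+1}^t-\hat\beta\,\nabla y_i^t}{\Delta x}+S_Q\frac{y_i^t-y_i^{t-1}}{\Delta t}+\sigma(\delta\rho-D\,\delta\zeta),$$
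with $\hat\alpha=h'(A_{i+1})-\sigma\zeta$ and $\hat\beta=h'(A_i)-\sigma\zeta-\Delta x\,S_A$. Note that $S_A\le0$. After multiplication by $\Delta t/S_Q$, the linearized equations at the interior faces read
$$\mathcal L_ty^t=y^{t-1}+R^t(y),\qquad(\mathcal L_tv)_i=v_i-\frac{\alpha_i\nabla v_{i+1}-\beta_i\nabla v_i}{\Delta x}.\tag{8}$$
The coefficients depend on $t$ and satisfy $\alpha_i,\beta_i\in[c,C]$ and $|\alpha_i-\beta_i|\le C\Delta x$. The remainder is linear in $y$, vanishes on constants, and obeys
$$|R_i^t(y)|\le C\sigma\big(\|y^t\|+\|y^{t-1}\|+\|y^{t-2}\|\big).$$
It has no definite sign.

Averaging the derivative over the segment preserves all these properties. Hence the difference of two trajectories also solves a system of the form (8). The next three lemmas hold for every such system.

**Lemma 1.** *Let $\mathcal L=\mathcal L_t$. Let $\varphi$ and $\chi$ solve $\mathcal Lv=0$ with end values $(0,1)$ and $(1,0)$, and let $\Gamma g$ solve $\mathcal Lv=g$ with zero end values. Then $\nabla\varphi_i$ and $-\nabla\chi_i$ lie in $[c,C]$, and*
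$$\|\Gamma g\|\le C\max|g|,\qquad\Gamma1\le1-c.$$
*For $g\ge0$ and $I(g)=\sum_jd_jg_j\Delta x$, we have $c\,d_iI(g)\le(\Gamma g)_i\le CI(g)$.*

*Proof.* At an interior minimum of $v$ we have $(\mathcal Lv)_i\le v_i$. So $\mathcal Lv\ge0$ and $v_0,v_m\ge0$ imply $v\ge0$. In particular the boundary value problems are uniquely solvable, and $\varphi,\chi\ge0$.

The recursion $\alpha_i\nabla\varphi_{i+1}=\beta_i\nabla\varphi_i+\Delta x\,\varphi_i$ gives $\nabla\varphi_{i+1}\ge e^{-C\Delta x}\nabla\varphi_i\ge0$. Summing the slopes gives $\varphi_i\le C\nabla\varphi_i$, and then the recursion gives $\nabla\varphi_{i+1}\le e^{C\Delta x}\nabla\varphi_i$. All slopes are therefore comparable to their mean $1/(m\Delta x)$. The claim for $\chi$ follows by reflection.

Direct substitution shows that $\Gamma$ has the entries
$$\Gamma_{ij}=\frac{\varphi_{\min(i,j)}\,\chi_{\max(i,j)}\,\Delta x}{\alpha_j(\chi_j\nabla\varphi_{j+1}-\varphi_j\nabla\chi_{j+1})}.$$
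Now $\varphi_i$ is comparable to $i/m$ and $\chi_i$ to $1-i/m$, so the denominator lies in $[c,C]$. Hence $c\,d_id_j\Delta x\le\Gamma_{ij}\le Cd_j\Delta x$, and each column has norm $\|\cdot\|$ at most $C\Delta x$. Finally, $\Gamma1=1-\varphi-\chi\le1-c$. ∎

Each time step of (8) is thus a contraction in $\|\cdot\|$ for small $\sigma$. The system has a unique solution for any initial values $y^{-1},y^0$, any end values and any added source term.

Let $M^t$ be the maximum of $|y_i^t|$ over the interior faces. Call $y$ *$K$-positive at time $t$* if $M^t>0$ and
$$y_i^t\ge d_iM^t/K\quad(0<i<m),\qquad\|y^t\|,\ \|y^{t-1}\|\le KM^t.$$

**Lemma 2.** *For every $K$ there are $K'$, $\theta<1$ and $\sigma_K>0$, depending only on $K$, $I_A$, $I_Q$ and $\Lambda$, with the following property. Let $\sigma\le\sigma_K$, let $y$ be $K$-positive at time $t_0$, and let it solve (8) with zero end values for $t>t_0$. Then for all $t\ge t_0$ it is $K'$-positive and $M^{t+1}\le\theta M^t$.*

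*Proof.* We may enlarge $K$. For constants $K_2\ge K_1\ge K$ chosen below, we propagate the inequalities
$$y_i^t\ge d_iM^t/K,\qquad\|y^t\|\le K_1M^t,\qquad\|y^{t-1}\|\le K_2M^t.\tag{9}$$
Put $v=\Gamma_{t+1}y^t$ and $\mu=\max v$. Since $\sum_jd_j^2\Delta x\ge c$ and $\max d_i\ge1/3$, Lemma 1 gives
$$cM^t/K\le\mu\le(1-c)M^t,\qquad v_i\ge c\,d_i\mu,\qquad\|v\|\le CK\mu.$$
The difference $\eta=y^{t+1}-v=\Gamma_{t+1}R^{t+1}(y)$ satisfies
$$\|\eta\|\le C\sigma\big(\|\eta\|+\|v\|+(K_1+K_2)M^t\big).$$
For any $\delta>0$ we thus have $\|\eta\|\le\delta\mu$, once $\sigma$ is small in terms of $\delta$, $K$ and $K_2$. Then also $|\eta_i|\le C\delta d_i\mu$. A small fixed $\delta$ yields $\mu/2\le M^{t+1}\le\theta M^t$ and
$$y_i^{t+1}\ge d_iM^{t+1}/C_1,\qquad\|y^{t+1}\|\le C_1KM^{t+1},\qquad\|y^t\|\le C_1KK_1M^{t+1}.$$
Here $C_1\ge1$ does not depend on $K$, $K_1$ or $K_2$. Take $K\ge C_1$, $K_1=C_1K$ and $K'=K_2=C_1KK_1$, and then choose $\sigma_K$. This gives (9) at time $t+1$. ∎

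Let $\nu$ run over the pairs consisting of an end and a time $t_\nu\ge1$. Let $P_\nu$ solve (8) with the value $1$ at $\nu$, and with all other end values and the initial values zero. Add an index $\nu=0$ with $t_0=0$, for which $P_0^{-1}=P_0^0=1$ and all later end values vanish. Constants solve (8), so $\sum_\nu P_\nu=1$. Write $M_\nu^t$ for the interior maximum of $|P_\nu^t|$.

**Lemma 3.** *For small $\sigma$ there is a constant $\theta<1$ such that the following hold whenever $t\ge\max(t_\nu,1)$.*

*(a) $P_\nu^t>0$ at the interior faces, $M_\nu^t\le C\theta^{t-t_\nu}$, and $\|P_\nu^{t-j}\|\le CM_\nu^t$ for $j=0,1,2$.*

*(b) Let $y$ solve (8) with zero initial and end values, and with a source $g$ added at time $t$ only. Then*
$$|y_i^\tau|\le C\max|g|\;P_{\nu,i}^\tau/M_\nu^t\qquad(\tau\ge t,\ 0<i<m).$$

*Proof.* (a) $P_0$ is $1$-positive at time $0$. Any other $P_\nu$ vanishes before $t_\nu$. At time $t_\nu$ it equals $\varphi$ or $\chi$, plus a term of norm at most $C\sigma$ that vanishes at the ends. It is therefore $C$-positive at time $t_\nu$. Apply Lemma 2. For $j=2$, use $K'$-positivity at two consecutive times, unless $P_\nu^{t-2}=0$.

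(b) Normalize $\max|g|=1$. Then $y^{t-1}=0$, $\|y^t\|\le C$ and $|y_i^t|\le Cd_i$. As $P_\nu$ is $K'$-positive at time $t$, both $P_\nu\pm\delta M_\nu^ty$ are $4K'$-positive at time $t$ for a small constant $\delta$. By Lemma 2 they remain positive at the interior faces. ∎

Part (a) is the *maximum principle*: the difference of two trajectories $N$ at an interior face is a convex combination of $0$ and their differences at the ends. It has three consequences.

First, the end values determine the trajectory uniquely.

Second, by Condition 3, the delayed sequence $N^{t-1}+\Delta t\,Q^0$ is also a trajectory. Its difference from $N^t$ is $\Delta t\,(Q^t-Q^0)$. Hence
$$\text{every discharge is a convex combination of }Q^0\text{ and discharges at the ends.}\tag{10}$$

Third, suppose that every point of a $C^2$ curve of end values has a trajectory. These trajectories vary continuously, by uniqueness and compactness. They therefore form a $C^2$ curve, by the implicit function theorem.

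### 3.3 Proof of Theorem 3.1

We begin with the variance estimate.

**Lemma 4.** *There is $\kappa_0$, depending only on $I_A$, $I_Q$ and $\Lambda$, with the following property for $\kappa\ge\kappa_0$. If $N(s)$ is a $C^2$ curve of trajectories and $e^{\kappa N(s)}$ is affine in $s$ at the ends, then it is concave in $s$ at every interior face.*

*Proof.* Fix $s$, and take (8) linearized at $N(s)$. Dots denote derivatives in $s$. Let $X_\nu$ be the end values of $\dot N$, and put $X_0=0$. The end values of $\ddot N$ are $-\kappa X_\nu^2$. Differentiating $E=0$ twice gives
$$\dot N=\sum_\nu X_\nu P_\nu,\qquad\ddot N=-\kappa\sum_\nu X_\nu^2P_\nu+Y.$$
Here $Y$ solves (8) with zero initial and end values and with the sources $g^t=-(\Delta t/S_Q)\,E''(\dot N,\dot N)$.

Fix an interior face $i$ and a time $\tau$, and put $a=\dot N_i^\tau$. Since $\sum_\nu P_\nu=1$,
$$\ddot N_i^\tau+\kappa a^2=Y_i^\tau-\kappa\sum_\nu P_{\nu,i}^\tau(X_\nu-a)^2.\tag{11}$$
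We must show that this is at most zero.

The derivatives $\dot A$ and $\dot Q$ do not change if $\dot N$ is replaced by $\dot N-a=\sum_\nu(X_\nu-a)P_\nu$. By Lemma 3(a), at times $t$ and $t-1$ they are bounded by $CO_t$, where
$$O_t=\sum_{t_\nu\le t}|X_\nu-a|\,M_\nu^t.$$
Differentiating $pD+F=0$ shows that $|\dot D|\le CO_t$ as well. Since $E=pD+F$, it follows that $\max|g^t|\le CO_t^2$. The Cauchy-Schwarz inequality and the geometric decay of $M_\nu^t$ now give
$$\max|g^t|\le C\sum_{t_\nu\le t}(M_\nu^t)^{1/2}\cdot\sum_{t_\nu\le t}(X_\nu-a)^2(M_\nu^t)^{3/2}\le C\sum_{t_\nu\le t}(X_\nu-a)^2(M_\nu^t)^{3/2}.$$
Write $Y$ as the sum of the responses to the individual sources $g^t$. Lemma 3(b) holds for every $\nu$ with $t_\nu\le t$, so we may use a different $\nu$ in each term of the last sum. This yields
$$|Y_i^\tau|\le C\sum_\nu(X_\nu-a)^2P_{\nu,i}^\tau\sum_{t\ge t_\nu}(M_\nu^t)^{1/2}\le\kappa_0\sum_\nu P_{\nu,i}^\tau(X_\nu-a)^2$$
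for a constant $\kappa_0$. Insert this in (11). ∎

We return to the whole cascade. Given feasible trajectories $N$ and $\hat N$, define at all faces
$$\tilde N(s)=\kappa^{-1}\log\big((1-s)e^{\kappa N}+se^{\kappa\hat N}\big),\qquad0\le s\le1.$$
The difference of any two components of $\tilde N(s)$ lies between the corresponding differences for $N$ and $\hat N$. By (5), $\tilde N(s)$ therefore satisfies (3) and all bounds on releases and levels. In general it violates (2).

**Lemma 5.** *For $\kappa\ge\kappa_0$ there is a $C^2$ curve of trajectories $N(s)$, from $N$ to $\hat N$, with the same end values as $\tilde N(s)$ and with $N(s)\ge\tilde N(s)$. In each reach,*
$$\tilde H_m(s)\le H_i(s)\le\tilde H_1(s)\qquad(1\le i\le m).\tag{12}$$

*Proof.* Work in one reach. Call $\kappa\ge\kappa_0$ *good* if the end values of $\tilde N(s)$ have a trajectory for every $s\in[0,1]$. For good $\kappa$, Lemma 4 gives $N(s)\ge\tilde N(s)$. By (5), this implies $H_1\le\tilde H_1$ and $H_m\ge\tilde H_m$, and (7) gives (12). It remains to show that every $\kappa\ge\kappa_0$ is good.

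The set of end values that have a trajectory is closed, by compactness. By the implicit function theorem, it contains a neighbourhood of any point whose trajectory takes values in $\operatorname{int}I_A$ and $\operatorname{int}I_Q$ for $t\ge1$. For the end values of $\tilde N(s)$, the discharges always lie in $\operatorname{int}I_Q$, by (10) and Conditions 1 and 3. For good $\kappa$ the areas lie in $\operatorname{int}I_A$, by (12) and Condition 2. So the good values form a closed and open subset of $[\kappa_0,\infty)$.

This subset contains every sufficiently large $\kappa$. Indeed, suppose that $N(s)$ exists for some $s\in(0,1)$. The inequalities
$$N(s)-N\ge\kappa^{-1}\log(1-s),\qquad N(s)-\hat N\ge\kappa^{-1}\log s$$
hold at the ends, and hence everywhere by the maximum principle. Thus $N(s)\ge\tilde N(s)-\kappa^{-1}\log2$, and (12) holds up to an error $C/(\kappa\Delta x)$. For large $\kappa$, this keeps the areas in $\operatorname{int}I_A$. The set of $s$ for which $N(s)$ exists is then closed, open and contains $0$, so it is $[0,1]$. ∎

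To finish we check the capacity constraints. At a given face and time, put
$$\xi=(\xi_1,\xi_2,\xi_3)=\big(Z_{i-1}^t,\ Z_{i+1}^t,\ Z_i^{t-1}\big)/Z_i^t.$$
By (5),
$$A_i=A_i^0+\frac{\log\xi_1}{\kappa\Delta x},\qquad A_{i+1}=A_{i+1}^0-\frac{\log\xi_2}{\kappa\Delta x},\qquad Q_i=-\frac{\log\xi_3}{\kappa\Delta t}.\tag{13}$$
So the upstream area is concave in $\xi$, while the downstream area and the discharge are convex. The same holds across a dam, because $Z_0^{k+1,t}$ is a fixed multiple of $Z_m^{k,t}$.

By Condition 6, $\psi_k$ is convex in $\xi$. Its perspective $Z_m^{k,t}\psi_k$ is then convex in $Z$, so $\tilde N(s)$ satisfies $\psi_k\le0$. Passing to $N(s)$ can only raise the upstream area and lower the downstream one, which preserves this inequality. Together with (12), this shows that $N(s)$ is feasible. Its coordinates are $(1-s)z+s\hat z$. ∎

### 3.4 Proof of Theorem 3.2

By (13), the bounds on levels and discharges are linear in $Z$, and so is (3). The capacity constraints were treated above. For the momentum inequality it suffices, by taking the perspective, to show that $E=(H_{i+1}-H_i)/\Delta x+S$ is convex in $\xi$ on the box defined by the bounds. Along a straight line in $\xi$,
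$$\ddot A_i=-\kappa\Delta x\,\dot A_i^2,\qquad\ddot A_{i+1}=\kappa\Delta x\,\dot A_{i+1}^2,\qquad\ddot Q_i=\kappa\Delta t\,\dot Q_i^2.$$
The terms $\ddot A_{i+1}$, $S_A\ddot A_i$ and $S_Q\ddot Q_i$ are nonnegative. Dropping them, we get
$$\ddot E\ge\Big(\frac\kappa B-\frac{Q_i^2G_i''}{G_i^2}\Big)\dot A_i^2+\frac2{G_i}\Big(\dot Q_i-\frac{Q_iG_i'}{G_i}\dot A_i\Big)^2\ge0.$$
Hence $\mathcal C$ is convex. It contains every feasible trajectory.

Conversely, let $e^{\kappa\tilde N}\in\mathcal C$. Extend $G_i$ continuously by constants outside $I_A$, and define on $\mathbb R^2$
$$q_i(A_i,A_{i+1})=\min\Big\{1+\max I_Q,\ \sqrt{G_i(A_i)\,(H_i-H_{i+1})_+/\Delta x}\Big\}.$$
This function is bounded and continuous. It is nondecreasing in $A_i$ and nonincreasing in $A_{i+1}$, and $\tilde Q_i\le q_i(\tilde A_i,\tilde A_{i+1})$. By Brouwer's theorem, applied at each time step, the equations $Q_i=q_i(A_i,A_{i+1})$ have a solution $N$ with the end values of $\tilde N$.

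Its discharges lie in $I_Q$. Indeed, suppose that $Q^t$ is largest at an interior face $i$. Then (1) gives $A_i^t\le A_i^{t-1}$ and $A_{i+1}^t\ge A_{i+1}^{t-1}$, so $Q_i^t\le Q_i^{t-1}$. The minimum is treated likewise, and the claim follows by induction. The truncations in $q_i$ are thus inactive, and the surface falls.

Next we show $N\ge\tilde N$. Suppose that $\tilde N^t-N^t$ is largest at an interior face $i$. Then $\tilde A_i\le A_i$ and $\tilde A_{i+1}\ge A_{i+1}$, so $\tilde Q_i\le Q_i$. Therefore
$$\tilde N_i^t-N_i^t\le\tilde N_i^{t-1}-N_i^{t-1},\tag{14}$$
and induction gives the claim. As in Section 3.3, we obtain (12) and the capacity constraints. By Condition 2 the areas lie in $I_A$, so $N$ is a feasible trajectory. ∎

Applied to a segment in $\mathcal C$, this argument also proves the conclusion of Lemma 5 under the hypotheses of Theorem 3.2.

### 3.5 Proofs of the corollaries

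Let $N$ and $\hat N$ be feasible, with $\tilde N(s)$ and $N(s)$ as above. At a KKT point, the objective has a nonnegative derivative along every feasible $C^1$ curve that starts there.

By conservation of mass, $N_i^{k,t}+V_i^{k,t}$ does not depend on the controls. Hence $|\hat N-N|\le W$. At $s=0$, the derivative of $\tilde N$ is $(e^{\kappa(\hat N-N)}-1)/\kappa$. The mean value theorem then gives, for each cell and time,
$$\frac{d\tilde A_i}{ds}(0)=\omega_i(\hat A_i-A_i),\qquad e^{-\kappa W}\le\omega_i\le e^{\kappa W}.\tag{15}$$

*Corollary 1.* Quasiconvexity follows from (12), since each $\tilde H_i$ lies between $H_i$ and $\hat H_i$. Suppose that $(N,\gamma)$ is a KKT point and that $\hat N$ has peak error below $\gamma$. By (15), every level with $|H_i-r|=\gamma$ moves towards $r$ at a positive rate along $\tilde N(s)$. So there is $\delta>0$ with $|\tilde H_i(s)-r|\le\gamma-\delta s$ for all cells and times, when $s$ is small. By (12), the curve $(N(s),\gamma-\delta s)$ is feasible, a contradiction. ∎

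*Corollary 2.* Each weight $e^{-\kappa V}$ is a fixed positive multiple of $Z$ at the same end. By (13), each term of $J$ is the perspective of a convex function, so $J$ is convex in $Z$. The monotonicity of $f$ and $g$ gives
$$J(N(s))\le J(\tilde N(s))\le(1-s)J(N)+sJ(\hat N).$$
Both claims follow. ∎

*Corollary 3.* Let $N$ be a KKT point with $e\ne0$, and let $\hat N$ be optimal. The objective at $N(s)$ is at most that at $\tilde N(s)$, with equality at $s=0$. So (15) gives $\sum_j\omega_je_j(\hat e_j-e_j)\ge0$. The range of $\omega_j$ implies $\omega_j^2+1\le2\cosh(\kappa W)\,\omega_j$. As in the proof of Kantorovich's inequality, with $\omega e=(\omega_je_j)_j$,
$$\|\omega e\|_2\|e\|_2\le\tfrac12\big(\|\omega e\|_2^2+\|e\|_2^2\big)\le\cosh(\kappa W)\langle\omega e,e\rangle\le\cosh(\kappa W)\|\omega e\|_2\|\hat e\|_2.\qquad∎$$

*Corollary 4.* Eliminate the variables $Z_0^{k,t}$ using (3). Relax every inequality of $\mathcal C$, except $Q_i^t\in I_Q$, by $\varepsilon'$. For small $\varepsilon'$ the range conditions persist, so the relaxed set is convex. Its linear and perspective constraints provide a separation oracle, and it lies in a cube of side $e^{O(T)}$. If a feasible trajectory exists, the set contains a ball of radius $\Omega(\varepsilon'/n)$, by (10), $Z\ge1$ and $\Delta x\ge c/n$. The ellipsoid method [5] thus finds a point $e^{\kappa\tilde N}$ of the set, or certifies infeasibility, in $O(n^2(T+\log(n/\varepsilon')))$ steps.

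Such a point satisfies $\tilde Q_i\le q_i(\tilde A_i,\tilde A_{i+1})+O(\sqrt{n\varepsilon'})$. With this error added to (14), we get $N\ge\tilde N-O(T\sqrt{n\varepsilon'})$. So $N$ violates (4) by $O(n^{5/2}\sqrt{\varepsilon'})$. Take $\varepsilon'$ to be a small multiple of $\varepsilon^2/n^5$. ∎

## 4 A worked example

For a rectangular channel with Chézy friction, $G(A)=C_{\rm Ch}^2A^3/(B+2A/B)$. Put $\lambda=2A/(B^2+2A)\in(0,1)$. Then $A^2G''/G=6-6\lambda+2\lambda^2\le6$, so
$$\kappa_*\le\max\frac{6\,S}{B\cdot\text{depth}^2},$$
where $S$ is the friction slope. This bound involves neither the grid, the time step nor the horizon.

The channel of [1] is $10$ km long and $50$ m wide. It has $C_{\rm Ch}=40\ \mathrm{m}^{1/2}/\mathrm{s}$, and its bed lies at least $4.9$ m below datum. Take $\sigma=0$, discharges up to $200\ \mathrm{m^3/s}$, and levels within $0.5$ m of datum. Then $S\le1.4\cdot10^{-4}$, and $\kappa=9\cdot10^{-7}\ \mathrm{m^{-3}}$ suffices in Theorem 3.2. With $W=5\cdot10^5\ \mathrm{m^3}$ we obtain $\cosh(\kappa W)<1.11$. For any horizon, every KKT point in Corollary 3 therefore has $\|e\|_2$ within $11\%$ of the optimum.

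The results do not cover the numerical experiment of [1] itself. That experiment uses a semi-implicit scheme and penalizes deviations of both signs at the dam alone. Its time step is also comparable to the time in which friction damps a gravity wave, whereas Theorem 3.1 requires this damping time to be short compared with the time step. We have not computed $\sigma_0$ or $\kappa_0$, and we make no claim for the limit $\Delta t\to0$ at fixed $\sigma>0$.

## References

[1] J. H. Baayen and K. Postek. Global optimality in model predictive control via hidden invariant convexity. arXiv:2007.07062, 2020.

[2] J. H. Baayen, T. Piovesan and J. VanderWees. Continuation method for PDE-constrained global optimization: Analysis and application to the shallow water equations. arXiv:1801.06507.

[3] K. Bestuzheva and H. Hijazi. Invex optimization revisited. arXiv:1707.01554, 2017.

[4] M. Breckpot, O. M. Agudelo and B. De Moor. Model predictive control applied to a river system with two reaches. *IEEE Conference on Decision and Control*, 2012.

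[5] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[6] E. Hopf. The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Communications on Pure and Applied Mathematics* 3 (1950), 201–230.

[7] K. Horváth, B. van Esch, J. Baayen, I. Pothof, J. Talsma and T. Vreeken. Model predictive control of a river reach with weirs. *13th International Conference on Hydroinformatics*, 2018.

[8] D. Li, X. L. Sun, M. P. Biswal and F. Gao. Convexification, concavification and monotonization in global optimization. *Annals of Operations Research* 105 (2001), 213–226.

[9] A. Rantzer and B. Bernhardsson. Control of convex-monotone systems. *IEEE Conference on Decision and Control*, 2014.

[10] S. Schewe. From parity and payoff games to linear programming. *Mathematical Foundations of Computer Science*, 2009.

[11] M. Schmitt and J. Lygeros. An exact convex relaxation of the freeway network control problem with controlled merging junctions. arXiv:1710.09216, 2017.
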